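# A Short Convergence Proof for the Fair, Sequential Multiple Objective Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kizilkale's sequential algorithm lets $M$ cost functions take turns at being minimized. His main theorem says that, for continuous and strictly quasi-convex costs on a compact convex set, it stops at a Pareto efficient and feasibly fair point within $2M^2$ iterations. We give a short proof, based on one application of the intermediate value theorem to the iterates. It shows that $M$ iterations suffice and that the output is the unique minimizer of the largest cost. Strict quasi-convexity also has a weaker meaning in the literature, now usually called semistrict quasi-convexity. Under that hypothesis the same lemma gives efficiency and feasible fairness within $M^2$ iterations.

## 1 Introduction

We consider the problem

$$\text{Minimize } (f_1(x),\dots,f_M(x)) \quad\text{subject to } x\in Z. \tag{1}$$

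Throughout, $Z$ is a nonempty compact convex subset of a real topological vector space, such as $\mathbb R^n$, and each $f_j:Z\to\mathbb R$ is continuous. We call $f_j$ the cost of agent $j$. A point of $Z$ is *Pareto efficient* if no other point of $Z$ lowers one cost without raising another.

A function $f$ is *strictly quasi-convex* if

$$f(\lambda x+(1-\lambda)y)<\max(f(x),f(y))\qquad(0<\lambda<1)$$

whenever $x\ne y$. It is *semistrictly quasi-convex* if this is required only when $f(x)\neq f(y)$. Kizilkale [1] proposed an algorithm for (1) and stated that, for strictly quasi-convex costs, it converges within $2M^2$ iterations to a point that is Pareto efficient and "feasibly fair". He does not define strict quasi-convexity. The proof of his Lemma 5 uses the first meaning, but some authors, such as Karamardian [2], give the name to the second. We prove the theorem for both, with the bounds $M$ and $M^2$ respectively.

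The only earlier proof we know is the one in [1]. It takes the limit of the largest cost along the run, and argues that one round of $M$ iterations brings every cost down to that level. A second round separates the costs that stay at that level from those that stay away from it, and the argument restarts on a reduced problem. Efficiency and fairness then need separate proofs.

We keep the idea that one round brings the costs down to a level, but we read the level from the problem instead of from the run. The limit and the second round then disappear. For strictly quasi-convex costs the induction disappears too. Convergence, efficiency and fairness all come from the standard fact that the largest cost has only one minimizer.

For semistrictly quasi-convex costs we use the nested sets of lexicographic min-max optimization. These sets, and the averaging argument that bounds their number, are classical: see the lexicographic center of Maschler, Peleg and Shapley [3]. Related work includes Behringer [4] on quasi-concave objectives and Radunović and Le Boudec [5] on min-max fairness. We prove everything we use from this theory.

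Sections 2 and 3 recall the fairness notion and the algorithm. Section 4 contains the proofs.

## 2 Fairness

The following notion is from [1], written here in terms of costs.

**Definition 1.** *Feasible Fairness. Agent $i$ feasibly envies agent $l$ at $x\in Z$ if $f_l(x)<f_i(x)$ and some $x'\in Z$ satisfies*

$$f_i(x')<f_i(x),\qquad f_l(x')\le f_i(x),\qquad f_j(x')\le f_j(x)\ \text{ for } j\notin\{i,l\}.$$

*The point $x$ is feasibly fair if no agent feasibly envies another at $x$.*

This follows the verbal explanation in [1] and the proof of Lemma 5 there. The formal definition in [1] has the comparison $f_l(x)<f_i(x)$ reversed. We never use that comparison, so our results hold for either version.

We treat efficiency and fairness together, through a variant of min-max fairness [5].

**Definition 2.** *Objection. A point $x'\in Z$ is an objection to $x\in Z$ if, for some agent $i$,*

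$$f_i(x')<f_i(x)\qquad\text{and}\qquad f_j(x')\le\max(f_i(x),f_j(x))\ \text{ for all } j. \tag{2}$$

A Pareto improvement on $x$ is an objection, and so is the point $x'$ of Definition 1. Hence *a point with no objection is Pareto efficient and feasibly fair.*

## 3 The Algorithm

**Algorithm 1** (Kizilkale [1]). Start from any $x_0\in Z$. At iteration $k=1,2,\dots$ it is the turn of agent $i=(k \bmod M)+1$.

1. Call $x\in Z$ *admissible* if
$$f_j(x)\le\max(f_i(x),f_j(x_{k-1}))\quad\text{for all } j. \tag{3}$$
2. If $x_{k-1}$ minimizes $f_i$ over the admissible points, put $x_k=x_{k-1}$. Otherwise let $x_k$ be any minimizer of $f_i$ over these points.

The admissible set is compact and contains $x_{k-1}$, so a minimizer exists. In both cases $x_k$ is an admissible minimizer, and it differs from $x_{k-1}$ only if $f_i(x_k)<f_i(x_{k-1})$. The numbers $u_j^k$ of [1] are the costs $f_j(x_k)$.

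## 4 Analysis

Our only lemma describes the effect of one round. It needs just *quasi-convexity*, meaning that $f_j(z)\le\max(f_j(x),f_j(y))$ for all $z$ on the segment $[x,y]$. For the main theorem we will take $K=0$ and let $A$ contain every agent.

**Lemma 1.** *Suppose the costs are quasi-convex. Let $A$ be a set of agents, and let $y\in Z$, $\mu\in\mathbb R$ and $K\ge0$ satisfy*

$$f_j(y)\le\mu\ \text{ for } j\in A,\qquad f_j(x_k)=f_j(y)\ \text{ for } j\notin A,\ k\ge K.$$

*Then $f_j(x_k)\le\mu$ for all $j\in A$ and $k\ge K+M$.*

*Proof.* Let iteration $k>K$ be the turn of agent $i$. If $i\notin A$, then $f_i$ does not decrease, so $x_k=x_{k-1}$.

If $i\in A$, we claim that $f_i(x_k)\le\mu$. This is clear if $f_i(x_{k-1})\le\mu$. Otherwise $f_i(x_{k-1})>\mu\ge f_i(y)$, and the intermediate value theorem gives $z\in[x_{k-1},y]$ with $f_i(z)=\mu$. For every $j$, quasi-convexity and the hypotheses on $y$ give

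$$f_j(z)\le\max(f_j(y),f_j(x_{k-1}))\le\max(\mu,f_j(x_{k-1})).$$

Since $\mu=f_i(z)$, this says that $z$ is admissible, which proves the claim.

By the claim and (3), every iteration $k>K$ satisfies $f_j(x_k)\le\max(\mu,f_j(x_{k-1}))$ for all $j$. So each agent of $A$ has cost at most $\mu$ after its own turn and at all later times. Every agent has a turn among iterations $K+1,\dots,K+M$. $\square$

### 4.1 Strictly Quasi-convex Costs

We can now prove the theorem of [1], with $M$ in place of $2M^2$.

**Theorem 1.** *Let the costs be continuous and strictly quasi-convex on the nonempty compact convex set $Z$. Then $\max_j f_j$ has a unique minimizer $x^*$, and $x_k=x^*$ for all $k\ge M$. The point $x^*$ is Pareto efficient and feasibly fair.*

*Proof.* By compactness, $\max_j f_j$ attains its minimum $\mu$ at some $x^*$. No other point has all costs at most $\mu$, since the midpoint between it and $x^*$ would have all costs below $\mu$.

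Apply Lemma 1 with $y=x^*$, $K=0$ and $A=\{1,\dots,M\}$. For $k\ge M$ all costs at $x_k$ are at most $\mu$, so $x_k=x^*$. By (2), an objection to $x^*$ would be another point with all costs at most $\mu$, so there is none. $\square$

**Remark 1.** The bound $M$ is sharp. Take $Z=[0,1]$ and $x_0=0$. Give the cost $2-x$ to the agent of iteration $M$ and the cost $x$ to all others. Then $x_{M-1}=0$ and $x_M=1$.

**Remark 2.** The point $z$ in Lemma 1 also repairs a step in [1, Lemma 3], where a point with largest cost $\mu$ is itself taken to be admissible. This can fail. Take $Z=[0,1]$, $x_0=0$ and the costs $3-3x$, $x$, $2-x$, listed in order of turns. Then $x^*=1$ and $\mu=1$. At the first iteration $x^*$ is not admissible, while $z=2/3$ is.

### 4.2 Semistrictly Quasi-convex Costs

This subsection is needed only for the weaker reading of the hypothesis. The largest cost may now have many minimizers, so we apply Lemma 1 repeatedly.

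A continuous semistrictly quasi-convex function $f$ is quasi-convex [2]. Indeed, a failure would require $f(x)=f(y)<f(z)$ for some $z\in[x,y]$. Continuity gives $w$ between $x$ and $z$ with $f(y)<f(w)<f(z)$. But $z$ lies strictly between $w$ and $y$, so $f(z)<f(w)$, a contradiction. It follows that

$$f(x)<c,\quad f(y)\le c,\quad 0<\lambda\le1\quad\Longrightarrow\quad f(\lambda x+(1-\lambda)y)<c. \tag{4}$$

Here we use quasi-convexity if $f(y)<c$, and the definition if $f(y)=c$.

**Theorem 2.** *Let the costs be continuous and semistrictly quasi-convex on the nonempty compact convex set $Z$. Then $x_k=x_{M^2}$ for all $k\ge M^2$, and this point is Pareto efficient and feasibly fair.*

*Proof.* Put $Z_0=Z$. Given $Z_r$, let $A_r$ be the set of agents whose cost is not constant on $Z_r$. If $A_r$ is empty, stop and put $R=r$. Otherwise put

$$\mu_r=\min_{x\in Z_r}\max_{j\in A_r}f_j(x),\qquad Z_{r+1}=\{x\in Z_r: f_j(x)\le\mu_r\text{ for all } j\in A_r\}.$$

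Each $Z_r$ is nonempty, compact and convex.

*The construction stops with $R\le M$.* Clearly $A_{r+1}\subseteq A_r$. If these sets were equal, each $j\in A_r$ would have a point $y_j\in Z_{r+1}$ with $f_j(y_j)<\mu_r$. Let $\bar y$ be the average of these points. For each $j\in A_r$, it is a convex combination of $y_j$, with positive weight, and a point of $Z_{r+1}$. So (4) gives $f_j(\bar y)<\mu_r$ for all $j\in A_r$, contrary to the definition of $\mu_r$.

*The iterates stop in $Z_R$.* We have $x_k\in Z_r$ for all $k\ge rM$ and $r\le R$. This is trivial for $r=0$, and the step from $r$ to $r+1$ is Lemma 1 with $A=A_r$, $\mu=\mu_r$, $K=rM$ and any $y\in Z_{r+1}$. All costs are constant on $Z_R$, so the point does not move after iteration $RM\le M^2$.

*No $x\in Z_R$ has an objection.* Suppose $x'$ and $i$ satisfy (2). If $x'\in Z_r$ with $r<R$, then $i\in A_r$, because $f_i(x')\ne f_i(x)$. Since $x\in Z_{r+1}$, (2) gives $f_j(x')\le\mu_r$ for all $j\in A_r$, so $x'\in Z_{r+1}$. By induction $x'\in Z_R$. This is impossible, because $f_i$ is constant on $Z_R$. $\square$

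In particular, a feasibly fair point exists under either hypothesis, which is Lemma 1 of [1].

## 5 Conclusion

The analysis rests on one observation: an agent can walk toward a min-max point until its own cost reaches the min-max value, and the point where it stops is admissible. For continuous costs on a compact convex set, this gives an efficient and feasibly fair output after one round in the strictly quasi-convex case, and after at most $M$ rounds in the semistrictly quasi-convex case.
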